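# The Time to 100% Training Accuracy of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a wide ReLU network, trained by gradient flow with the square loss on $n$ noisy binary labels in a fixed dimension $d$, first classifies every training point correctly. The late training loss is carried by close pairs of inputs with opposite labels. We show that almost all of these pairs are nevertheless classified correctly, and that the remaining errors come from close triples. It follows that: $i)$ late in training, the label error rate is asymptotic to a constant times the square of the loss; $ii)$ the first time of 100% training accuracy, divided by $n^{1+3/(2d)}$, has a Fréchet limit law; $iii)$ in every dimension, the loss at that time is asymptotically $n^{-1/2}$ times a Rayleigh variable; $iv)$ by that time the network agrees asymptotically with the interpolant. The signal strength affects the constants but not the exponents.

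## 1 Introduction

Many experiments on benign overfitting train a network until it makes no mistake on the training labels [22]. Lai, Xu, Chen and Lin [13] pointed out that this differs from training until the loss vanishes. They distinguished the statistically optimal time $t_{\rm opt}$, the time $t_{\rm label}$ at which the labels are classified correctly, and the time $t_{\rm loss}$ at which the loss is nearly zero. From experiments they hypothesized that $t_{\rm label}$ is close to $t_{\rm opt}$ for strong signals and close to $t_{\rm loss}$ for weak ones. Their theorems concern $t_{\rm opt}$ and $t_{\rm loss}$. We ask about the remaining time: *how large is $t_{\rm label}$, and which training points determine it?*

There is an obvious guess. On $\mathbb R$, the least eigenvalue of the Gram matrix of the neural tangent kernel (NTK) is comparable to the least distance between inputs [13, Theorem 2.2]. For random inputs in dimension $d$, that distance has order $n^{-2/d}$. One therefore expects the closest pair with opposite labels to be fitted last, at a time of order $n^{1+2/d}$.

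This guess is wrong. Once the network has resolved the scale of the typical spacing, its average over such a pair is close to the average label, which is zero. The two fitted values then move apart in the correct directions. They move very slowly, but their signs are already right. A close triple with labels $(+,+,-)$ behaves differently. Its fitted values start near $1/3$, and the third must travel a fixed distance before it changes sign. The smallest triples have diameter $n^{-3/(2d)}$, which gives the time $n^{1+3/(2d)}$.

The main difficulty is to rule out the pairs. At that time about $\sqrt n$ of them remain unfitted, some with polynomially small margins, and we must show that the rest of the sample reverses none of their signs.

### 1.1 Contributions

• *A square law.* We find the asymptotics of the training loss and the label error rate, with their constants. The second is proportional to the square of the first (Theorem 3.1).

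• *The law of $t_{\rm label}$.* We obtain the limit laws of $t_{\rm label}$ and of the loss at $t_{\rm label}$ (Theorem 4.1). On $\mathbb R$, $t_{\rm label}$ has order $n^{5/2}$, whereas the least eigenvalue gives only the upper bound $n^3\log n$.

• *The role of the signal.* For every distribution satisfying Assumption 1, however strong its signal, stopping at $t_{\rm label}$ is asymptotically the same as never stopping.

The results hold in every dimension, for a class of kernels that includes deep ReLU NTKs and the Laplace kernel.

### 1.2 Related works

Du et al. [9] bound the training loss through the least eigenvalue, and Arora et al. [1] use the whole spectrum to explain why random labels are fitted more slowly. A bound on the loss certifies perfect accuracy only when the loss is below $1/(2n)$. We show that perfect accuracy arrives at loss $n^{-1/2}$. Margin arguments give upper bounds for the logistic loss [12], and power laws for the population loss are derived in [21].

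The order in which clean and noisy labels are learned is studied in [14, 16], and the benefit of stopping before interpolation in [5]. Interpolation in fixed dimension is inconsistent under various assumptions [7, 11, 19]. We know of no earlier determination of the order of $t_{\rm label}$ for noisy labels.

Several of our tools are borrowed. Bump functions at the nearest-neighbour scale are used as in [19, 7], and the sampling inequality is of the type in [18]. Lemma B.4 uses the cavity idea of statistical physics [17]. Poisson limits for small configurations of random points go back to [20].

**Notation.** Let $\mathcal X=[0,1]^d$ and $L=\log n$. We write $|\cdot|$ for the Euclidean norm and $\omega_d$ for the volume of its unit ball. The reproducing kernel Hilbert space of the kernel $K$ is $\mathcal H$, with norm $\|\cdot\|$, and $k_x=K(x,\cdot)$. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $K$ and the data distribution.

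We observe i.i.d. samples $(x_i,y_i)\in\mathcal X\times\{\pm1\}$, $i\le n$, and put $f_\star(x)=\mathbf E[y\mid x]$.

**Assumption 1.** The inputs have a continuous positive density $p$ on $\mathcal X$. Moreover, $f_\star\in\mathcal H$ and $\max|f_\star|<1$.

The condition $f_\star\in\mathcal H$ is the one used in [13]. Purely random labels correspond to $f_\star=0$.

## 2 Neural tangent kernel and its local properties

Let $G=(K(x_i,x_j))_{i,j\le n}$. Kernel gradient flow started from zero is
$$f_t(x)=K(x,X)\,G^{-1}(\mathrm{Id}-e^{-tG/n})\,y .$$
Its training loss and label error rate are
$$\mathcal L(t)=\frac1{2n}\sum_i(y_i-f_t(x_i))^2,\qquad \mathrm{Err}(t)=\frac1n\#\{i:y_if_t(x_i)\le0\}.$$

Put $z=(x,1)$ and $z'=(x',1)$, and let $\psi$ be the angle between them. The two-layer ReLU network of [13] has the NTK
$$K_d(x,x')=\frac2\pi(\pi-\psi)\langle z,z'\rangle+\frac1\pi|z||z'|\sin\psi+1 .$$
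We use only two of its properties.

**Assumption 2.** $i)$ $\mathcal H$ is the Sobolev space $H^{(d+1)/2}(\mathcal X)$, with an equivalent norm.

$ii)$ $K$ is smooth off the diagonal, and near the diagonal
$$K(x,x')=\mathcal A(x,x')-\mathcal B(x,x')\sqrt{(x-x')^{\mathsf T}\Sigma(x,x')(x-x')}.$$
Here $\mathcal A,\mathcal B,\Sigma$ are smooth, $\mathcal A$ is symmetric, $\mathcal B>0$, and $\Sigma$ is positive definite.

Define the norm $|v|_x=2\mathcal B(x,x)(v^{\mathsf T}\Sigma(x,x)v)^{1/2}$, and write $\omega_d/J(x)$ for the volume of its unit ball. Assumption 2 $ii)$ gives, for $x\neq x'$ and each multi-index $j$,
$$D(x,x'):=\|k_x-k_{x'}\|^2=|x-x'|_x+O(|x-x'|^2),\qquad |\nabla_x\partial_{x'}^jK(x,x')|\lesssim|x-x'|^{-|j|}.\tag{2.1}$$

**Proposition 2.1.** *The kernel $K_d$ satisfies Assumption 2, with $J(x)=(2/\pi)^d(1+|x|^2)^{(d-1)/2}$. The Laplace kernel and the NTKs of deep ReLU networks with input $z$ also satisfy Assumption 2.*

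The residuals of a close triple obey a small autonomous system. Given distinct $q_1,q_2,q_3\in\mathbb R^d$, define $\gamma_1,\gamma_2,\gamma_3\ge0$ by $\gamma_i+\gamma_j=|q_i-q_j|$ for $i\ne j$. Consider
$$\dot U_i=-\gamma_iU_i+\frac13\sum_{j=1}^3\gamma_jU_j,\qquad U(0)=\Big(\frac23,\frac23,-\frac43\Big).\tag{2.2}$$
The initial value is the label vector $(1,1,-1)$ minus its mean.

**Proposition 2.2 (The three-point problem).**

*$i)$ We have $|U_1(s)|,|U_2(s)|<1$ for all $s\geq0$. There is $\tau=\tau(q_1,q_2,q_3)\in(0,\infty)$ such that $U_3(s)<-1$ for $s<\tau$ and $|U_3(s)|<1$ for $s>\tau$.*

*$ii)$ Let $\delta$ and $\Delta$ be the shortest and longest sides of the triangle. There are absolute constants $c,\Delta_0>0$ such that, if $\Delta\ge\Delta_0$, $0\le\kappa\le1/4$ and $\sup_{s\ge1}|U(s)|_\infty\ge1-\kappa$, then $\delta\lesssim\kappa+e^{-c\Delta}$.*

*$iii)$ The volume $V_d$ of $\{(q_1,q_2)\in\mathbb R^{2d}:\tau(q_1,q_2,0)>1\}$ is positive and finite.*

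Both propositions are proved in Appendix A.

## 3 The label error rate is quadratic in the loss

Define
$$a=\frac{d!\,\omega_d}{4}\int_{\mathcal X}\frac{(1-f_\star^2)\,p^2}{J}\,dx,\qquad b=\frac{V_d}{8}\int_{\mathcal X}\frac{(1-f_\star^2)\,p^3}{J^2}\,dx,\qquad \varepsilon=\frac{n^{d+1}}{t^d}.$$
When $\varepsilon$ is small, it is the order of the fraction of inputs that have a neighbour within distance $n/t$.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold. There is $A=A(d)$ such that the following hold for every sequence $t=t_n$ with $\varepsilon\le(\log n)^{-A}$.*

*$i)$ If $n\varepsilon\to\infty$, then $\mathcal L(t)/\varepsilon\to a$ in probability.*

*$ii)$ If $n\varepsilon^2\to\infty$, then $\mathrm{Err}(t)/\varepsilon^2\to b$ in probability. Consequently,*
$$\frac{\mathrm{Err}(t)}{\mathcal L(t)^2}\to\frac b{a^2}\quad\text{in probability}.$$

*$iii)$ If $n\varepsilon^2\to\nu\in(0,\infty)$, then the number of misclassified training points converges in law to a Poisson variable with mean $b\nu$.*

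The proof is in Appendix C. It shows that a fraction of order $\varepsilon$ of the points still have a residual larger than, say, $0.99$ in absolute value. Only a fraction of order $\varepsilon^2$ have the wrong sign.

## 4 Stopping at 100% training accuracy

### 4.1 The law of the stopping time

The error rate need not be monotone, so we consider both
$$t_{\rm label}=\inf\{t:\mathrm{Err}(t)=0\}\quad\text{and}\quad t_{\rm last}=\sup\{t:\mathrm{Err}(t)>0\}.$$

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold, and let $n\to\infty$.*

*$i)$ We have $t_{\rm last}/t_{\rm label}\to1$ in probability, and for every $\zeta>0$,*
$$\mathbf P\big(t_{\rm label}\le\zeta\,n^{1+\frac3{2d}}\big)\to\exp(-b\,\zeta^{-2d}).$$

*$ii)$ For every $\zeta>0$,*
$$\mathbf P\big(\sqrt n\,\mathcal L(t_{\rm label})>\zeta\big)\to\exp(-b\,\zeta^2/a^2).$$

*$iii)$ If $f_\infty$ is the minimum norm interpolant, then $\|f_{t_{\rm label}}-f_\infty\|_{L^2(\mathcal X)}\to0$ in probability.*

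Now consider the two-layer network of width $m$ with the symmetric initialization of [13]. Propositions 3.2 and 3.3 of that paper state that, for fixed data and $m\to\infty$, its output converges to $f_t$ and its time-dependent kernel converges to $K_d$. Both limits hold in probability, uniformly in time and in the inputs.

**Corollary 4.2.** *Suppose Assumption 1 holds with $K=K_d$. There is a sequence $m_0(n)$ such that Theorems 3.1 and 4.1 hold with this network in place of $f_t$, whenever $m\ge m_0(n)$.*

The proofs are in Appendix D.

### 4.2 The role of signal strength

The optimal stopping time has order $n^{(d+1)/(2d+1)}$ [13, 15]. Thus $t_{\rm label}$ exceeds $t_{\rm opt}$ by a power of $n$ for every distribution satisfying Assumption 1. The signal enters only through the factor $b^{1/(2d)}$. This is consistent with the observation in [22] that corrupting labels slows fitting by a modest factor. By Theorem 4.1 $iii)$, the stopping rule provides no regularization in the limit.

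The order of $t_{\rm label}$ and $t_{\rm loss}$ depends on the tolerance that defines $t_{\rm loss}$. By Theorem 4.1 $ii)$, the critical tolerance is $n^{-1/2}$ in every dimension. The loss reaches any tolerance $\gg n^{-1/2}$ before the last label is fitted, and any tolerance $\ll n^{-1/2}$ afterwards.

## 5 Discussion and conclusion

Late in training, pairs determine the loss and triples determine the accuracy. This relies on the decision threshold lying midway between the labels. By (C.2) below, an isolated opposite pair has fitted values $\pm(1-e^{-tD/(2n)})+o(1)$. Any other fixed threshold in $(-1,1)$ therefore leaves an error rate of order at least $\varepsilon$.

Our results concern a fixed dimension, a fixed distribution with $f_\star\in\mathcal H$, and the square loss. They do not quantify $m_0(n)$, and they do not contradict the finite-sample experiments in [13]. Whether the exponent $1+3/(2d)$ also governs the cross-entropy loss remains open.

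## Appendix A: Proof of Section 2

**Proof of Proposition 2.1.** We have
$$K_d=2\langle z,z'\rangle+1-\pi^{-1}(2\psi\cot\psi-1)\,|z||z'|\sin\psi .$$
The function $\psi\cot\psi$ is smooth in $\cos\psi$ and equals $1$ at $\psi=0$. Also $(|z||z'|\sin\psi)^2=(x-x')^{\mathsf T}\Sigma(x-x')$ with $\Sigma=(1+|x|^2)\mathrm{Id}-xx^{\mathsf T}$, and $\det\Sigma=(1+|x|^2)^{d-1}$. This gives Assumption 2 $ii)$ and the formula for $J$.

Next, $(K_d-1)/(|z||z'|)$ is the two-layer NTK on $\mathbb S^d$. Its eigenvalue on harmonics of degree $k$ is comparable to $(1+k)^{-d-1}$ for even $k$ and for $k=1$, and is zero otherwise [4]. Its Hilbert space thus consists of the even functions in $H^{(d+1)/2}(\mathbb S^d)$ plus the linear functions. The map $x\mapsto z/|z|$ embeds $\mathcal X$ smoothly in an open hemisphere, where evenness is no restriction. Multiplying functions by $|z|$ and adding constants preserves the Sobolev space. This gives $i)$.

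The spherical eigenvalues of a deeper NTK are comparable to $(1+k)^{-d-1}$ in all degrees [3, 8], which gives $i)$ in the same way. In the NTK recursion, the angle at each layer is analytic in $\psi$ near $0$, and the spherical kernel is analytic in $\psi$ with negative derivative at $0$. Splitting it into even and odd parts gives $ii)$. The same splitting applies to $e^{-|x-x'|}$, whose Fourier transform is proportional to $(1+|\omega|^2)^{-(d+1)/2}$. ∎

**Proof of Proposition 2.2.** Equation (2.2) reads $\dot U=-BU$ on the plane $\sum U_i=0$, where $\langle U,BU\rangle=\sum\gamma_iU_i^2$. Two of the $\gamma_i$ are at least $\delta/2$, and one is at least $\Delta/2$. So the eigenvalues of $B$ satisfy $\lambda_-\gtrsim\delta$ and $\lambda_+\gtrsim\Delta$. In particular $U(s)\to0$.

$i)$ If $U_i$ is a largest and $U_j$ a smallest coordinate, then $U_i>0>U_j$ and
$$\dot U_i-\dot U_j=-\gamma_iU_i+\gamma_jU_j<0.$$
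Hence $\max U-\min U<2$ for $s>0$. Suppose $U_i(s)=1$ at some $s>0$. The other two coordinates exceed $-1$ and sum to $-1$, so both are negative. Therefore $3\dot U_i=-2\gamma_i+\gamma_jU_j+\gamma_kU_k<0$. Symmetrically, $U_i=-1$ implies $\dot U_i>0$. Thus $|U_i|$ can meet the level $1$ only while strictly decreasing, which proves $i)$.

$ii)$ Let $v=(e_i-e_j)/\sqrt2$ correspond to the shortest side. Then $|Bv|\lesssim\delta$, so the unit eigenvector for $\lambda_-$ is $\pm v+O(\delta/\Delta)$. Since $|\langle v,U(0)\rangle|\,|v|_\infty\le1$,
$$|U(s)|_\infty\le(1+C\delta/\Delta)e^{-c\delta s}+Ce^{-c\Delta s}.$$
For $s\ge1$ and large $\Delta$, this is at most $e^{-c\delta/2}+Ce^{-c\Delta}$, and $ii)$ follows.

$iii)$ The function $\tau$ is positive and homogeneous of degree $-1$, so $V_d>0$. Triangles with $q_3=0$, longest side at most $2\Delta$ and shortest side at most $\eta$ occupy volume $O(\eta^d\Delta^d)$. Apply $ii)$ with $\kappa=0$ and sum over dyadic $\Delta$. ∎

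## Appendix B: Estimates for the residuals

Put
$$s=t/n,\qquad \varepsilon=ns^{-d},\qquad E(s)=e^{-sG},\qquad u(s)=E(s)y=y-f_t(X).$$
The point $k$ is correctly classified if $|u_k|<1$. We call it *strictly misclassified* if $y_ku_k>1$.

Let $SF=(F(x_i))_{i\le n}$, so that $G=SS^*$, and let $\xi=y-Sf_\star$. For $w\in\mathbb R^n$ put
$$\|w\|_*=\min\{\|F\|:SF=w\}=\langle w,G^{-1}w\rangle^{1/2}.$$
The spectral theorem gives
$$|E(s)w|\le s^{-1/2}\|w\|_*,\qquad|\langle w,E(s)w'\rangle|\lesssim\min(n,s^{-1})\|w\|_*\|w'\|_* .\tag{B.1}$$

Let $\varphi_{x,r}$ be a rescaling of a fixed smooth bump, equal to $1$ within distance $r/4$ of $x$ and to $0$ beyond distance $r/2$. The Sobolev interpolation inequality
$$\|F\|^2\lesssim\|F\|_{L^2}\|F\|_{H^{d+1}}\tag{B.2}$$
gives $\|\varphi_{x,r}\|^2\lesssim1/r$ for $r\lesssim1$.

For a set $I$ of at most three indices, let $e_I$ be its indicator vector normalized to length one. Let $P_I$ be the orthogonal projection onto the vectors supported on $I$ with sum zero, and put $G_I=P_IGP_I$. For $v$ in the range of $P_I$,
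$$\langle v,G_Iv\rangle=-\tfrac12\textstyle\sum_{i,j}v_iv_jD(x_i,x_j).\tag{B.3}$$

**The good event.** Divide $\mathcal X$ into cubes $Q$ of side $h\asymp(L/n)^{1/d}$, and divide each $Q$ into a large fixed number of equal subcubes. Call a design *regular* if all its distances are at least $n^{-3}$ and every subcube contains between $L$ and $CL$ points.

Let $\mathcal G$ be the event that the design is regular, remains so after deleting any two points, and satisfies
$$|\langle w(s),\xi\rangle|\le C\sqrt L\,|w(s)|+n^{-10}\qquad(0\le s\le2n^4).\tag{B.4}$$
Here $w(s)$ ranges over the curves
$$E(s)e_I,\qquad E(s)v-e^{-sG_I}v,\qquad(\mathrm{Id}-E(s))e_I,\qquad(\mathrm{Id}-E(s))v,$$
with $|I|\le3$ and $v$ in an orthonormal basis of the range of $P_I$.

For suitable constants, $\mathbf P(\mathcal G)\to1$. Regularity follows from Chernoff's inequality and a union bound. There are $O(n^3)$ curves, each determined by the design and $O(n)$-Lipschitz. So (B.4) follows from Hoeffding's inequality on a grid of times of polynomial size.

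Throughout this appendix $s\le2n^4$, and exponents in $L^C$ depend only on $d$.

**Lemma B.1.** *Let the design be regular, and let $r_i$ be the distance from $x_i$ to its nearest neighbour.*

*$i)$ $G\succeq cL^{-1}\operatorname{diag}(r_i)$.*

*$ii)$ $\sum_Q\sup_QF^2\lesssim|SF|^2+h\|F\|^2$ for $F\in\mathcal H$. If $d=1$ and $F$ is in the range of $S^*$, then $h$ can be replaced by $h^2$.*

*Proof.* $i)$ The function $\sum w_i\varphi_{x_i,r_i}$ interpolates $w$, and its terms have disjoint supports. Group the terms into $O(L)$ classes by the dyadic size of $r_i$, and apply (B.2) to each class. This gives $\|w\|_*^2\lesssim L\sum w_i^2/r_i$, which is equivalent to $i)$.

$ii)$ By the Bramble–Hilbert lemma [10], $F$ is uniformly within $Ch^{1/2}|F|_{H^{(d+1)/2}(Q)}$ of a polynomial of degree at most $d/2$ on $Q$. If the subcubes are fine enough, the maximum modulus of such a polynomial on $Q$ is at most twice that on the sample points of $Q$. Square and sum over $Q$.

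Now let $d=1$ and $x=\theta x_i+(1-\theta)x_j$, where $x_i,x_j$ are consecutive points at distance $g\lesssim h$. Put $\chi=k_x-\theta k_{x_i}-(1-\theta)k_{x_j}$. The kernel is smooth up to the diagonal from either side, so $|\chi|+|\chi'|\lesssim g^2$ outside the gap. Replacing $\chi$ by a linear function inside the gap shows that $\|S\chi\|_*^2\lesssim h^3$. For $F$ in the range of $S^*$ we have $|\langle F,\chi\rangle_{\mathcal H}|\le\|F\|\|S\chi\|_*$. So $F$ is within $Ch^{3/2}\|F\|$ of its linear interpolant.

On the two end intervals, take $\chi=k_x-k_{x_i}$ with $x_i$ the nearest point, and replace it by a constant on that interval. The error there is $O(h\|F\|)$. Summing squares over the $1/h$ cells proves the claim. ∎

Since $\mathbf P(r_i\le r)\lesssim nr^d$, part $i)$ and monotonicity of eigenvalues give
$$\mathbf E[\operatorname{tr}E(s);\ \text{regular}]\le\mathbf E\sum_ie^{-csr_i/L}\lesssim L^dn\varepsilon .\tag{B.5}$$
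Also $\lambda_{\min}(G)\gtrsim n^{-3}/L$ on $\mathcal G$. Hence $|u(s)|$ and $\|f_{ns}-f_\infty\|$ tend to zero uniformly over $s\ge n^4$.

**Lemma B.2 (Isolated clusters).** *Let $k\in I$ and $|I|\le3$. Let $\delta$ be the diameter of $\{x_i:i\in I\}$, and let $r\ge8\delta$ be the distance from $x_k$ to the points outside $I$. On $\mathcal G$, for unit vectors $v$ in the range of $P_I$,*
$$\|(G-G_I)v\|_*\lesssim\delta r^{-1/2},\qquad|E(s)e_I|\lesssim(sr)^{-1/2},\qquad|\langle e_I,E(s)v\rangle|\lesssim L\delta/r .\tag{B.6}$$
*If also $s\ge L^2$, then*
$$|\langle e_I,u(s)\rangle|\lesssim\sqrt L\,|E(s)e_I|+s^{-1}r^{-1/2},\qquad|P_Iu(s)-e^{-sG_I}P_Iy|\lesssim\delta\sqrt{Ls/r}.\tag{B.7}$$

*Proof.* Let $\varphi=\varphi_{x_k,r}$. A multiple of $\varphi$ interpolates $e_I$, so $\|e_I\|_*\lesssim r^{-1/2}$. With (B.1), this gives the middle bound in (B.6).

Let $F=S^*v=\sum v_i(k_{x_i}-k_{x_k})$. By (2.1), $|F|\lesssim\delta$ everywhere, and $|\partial^jF(x)|\lesssim\delta|x-x_k|^{-|j|}$ for $|x-x_k|\ge2\delta$. The vector $(G-G_I)v$ is interpolated by $(1-\varphi)F+\bar F\varphi$, where $\bar F$ is the mean of $F$ over the cluster. On $\mathcal X$, write $1-\varphi$ as the finite sum of $\varphi_{x_k,2\rho}-\varphi_{x_k,\rho}$ over $\rho=r,2r,4r,\dots$. By (B.2), the product of $F$ with the term of scale $\rho$ has norm $O(\delta\rho^{-1/2})$. Summing gives the first bound in (B.6).

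Duhamel's formula reads
$$w(s):=E(s)v-e^{-sG_I}v=-\int_0^sE(s-s')(G-G_I)e^{-s'G_I}v\,ds'.$$
By (B.1), $|w(s)|\lesssim\delta\sqrt{s/r}$ and $|\langle w',w(s)\rangle|\lesssim L\delta r^{-1/2}\|w'\|_*$ for every $w'$. Taking $w'=e_I$ completes (B.6).

For (B.7), write $y=\xi+Sf_\star$. Use (B.4) for the first part. For the second, use $\|Sf_\star\|_*\lesssim1$ with (B.1) and the preceding bound. ∎

The bound $(sr)^{-1/2}$ is too weak to decide the signs of a close pair. To improve it, we measure how fast the flow is still changing at a new point $x$. Put
$$\Lambda(s,x)=s\,|E(s)Sk_x|,\qquad\Gamma(s,x)=1+\int_0^s|E(s')Sk_x|\,ds' .$$
The integrand is decreasing, so $\Lambda(s',x)\le\Gamma(s,x)$ for $s'\le s$. Let $r(x)$ be the distance from $x$ to the design. For a nonnegative function $Z$ depending on the design, write
$$\mathbf M[Z]=\mathbf E\Big[h^d\sum_Q\sup_QZ;\ \text{regular}\Big].$$

**Lemma B.3.** *Consider a design of $n$ or $n-2$ i.i.d. points. If it is regular, then $\Gamma(s,x)\lesssim L+\sqrt{s\,r(x)}$. Moreover, $\mathbf M[\Gamma(s,\cdot)^{2d}]\lesssim L^C$, and for $\varepsilon\le1$,*
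$$\mathbf M[\Lambda(s,\cdot)^2]+\mathbf M[\Lambda(s,\cdot)^d]\lesssim L^C(\varepsilon^{1/2}+n^{-1/2}).$$

*Proof.* Let $x_j$ be nearest to $x$. Then $Sk_x=Ge_j+S(k_x-k_{x_j})$, so (B.1) gives
$$\Lambda(s,x)^2\lesssim1+s\,r(x)\lesssim1+sh.\tag{B.8}$$
Times below $1/n$ contribute $O(1)$ to $\Gamma$, since $|Sk_x|\lesssim\sqrt n$. Integrating over the remaining times proves the first claim.

Let $(\lambda_i,v_i)$ be the eigenpairs of $G$. Then $\Lambda(s,x)^2=\sum_is^2e^{-2s\lambda_i}(S^*v_i)(x)^2$. By Lemma B.1 $ii)$,
$$\sum_Q\sup_Q\Lambda^2\lesssim\sum_is^2e^{-2s\lambda_i}(\lambda_i^2+h\lambda_i)\lesssim(1+sh)\operatorname{tr}E(s).$$
Use (B.5), $\operatorname{tr}E(s)\le n$ and $\varepsilon\asymp L(sh)^{-d}$ to get
$$\mathbf M[\Lambda^2]\lesssim L^C(1+sh)^{1-d}.$$
Together with (B.8), this gives $\mathbf M[\Lambda^{2d}]\lesssim L^C$. Minkowski's inequality then bounds $\mathbf M[\Gamma^{2d}]$.

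For $d\ge2$, the same two estimates bound both $\mathbf M[\Lambda^2]$ and $\mathbf M[\Lambda^d]$ by $L^C(1+sh)^{-d/2}\lesssim L^C\varepsilon^{1/2}$. For $d=1$, the improved sampling inequality gives $\mathbf M[\Lambda^2]\lesssim L^C\varepsilon(1+sh^2)\lesssim L^C(\varepsilon+1/n)$. The Cauchy–Schwarz inequality then bounds $\mathbf M[\Lambda]$. ∎

**Lemma B.4 (Close pairs).** *In Lemma B.2, let $I=\{k,j\}$ and $R=sr$. Assume $R\ge L^2$ and $s\delta\le\sqrt R$. Compute $\Lambda$ and $\Gamma$ at $x=x_k$ for the design with $I$ deleted. Then*
$$|E(s)e_I|\lesssim L\Big(\frac\delta r+\frac{R^{-1/2}\,\Gamma(s)^2+\Lambda(s/2)}R\Big).$$

*Proof.* Put $v=(e_k-e_j)/\sqrt2$ and
$$\sigma(s)=|E(s)e_I|,\qquad\alpha(s)=\langle e_I,E(s)e_I\rangle=\sigma(s/2)^2,\qquad\beta(s)=\langle v,E(s)e_I\rangle .$$
The function $\alpha$ is decreasing. By (B.6), $\alpha(s')\lesssim\min\{1,(s'r)^{-1}\}$, so $\int_0^s\alpha\lesssim L/r$. Also $|\beta|\lesssim L\delta/r$.

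The restriction of $E(\cdot)e_I$ to $I$ is $\sqrt2\,\alpha e_k+(\beta-\alpha)v$. Let $E_0,S_0$ refer to the reduced design. By Duhamel's formula, the restriction of $E(\tilde s)e_I$ to the other coordinates is
$$-\int_0^{\tilde s}E_0(s')\Big[\sqrt2\,\alpha(\tilde s-s')\,S_0k_{x_k}+(\beta-\alpha)(\tilde s-s')\,S_0S^*v\Big]ds' .$$

Take $\tilde s\in[s/4,s]$. The vector $S_0S^*v$ is a restriction of $(G-G_I)v$, so $|E_0(s')S_0S^*v|\lesssim\delta(rs')^{-1/2}$. The second term therefore contributes at most a constant times
$$\delta\sqrt{s/r}\,\big(L/R+L\delta/r\big)\lesssim L\delta/r.$$
Splitting the first term at $s'=\tilde s/2$, we obtain
$$\sigma(\tilde s)\lesssim\Gamma(s)\,\alpha(\tilde s/2)+\frac LR\Lambda(\tilde s/2)+\frac{L\delta}r .\tag{B.9}$$

At $\tilde s=s/4$ this gives $\sigma(s/4)\lesssim L(\Gamma(s)/R+\delta/r)$. Since also $\sigma(s/4)\lesssim R^{-1/2}$,
$$\alpha(s/2)=\sigma(s/4)^2\lesssim LR^{-1/2}\big(\Gamma(s)/R+\delta/r\big).$$
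Insert this in (B.9) with $\tilde s=s$, and use $\Gamma(s)\lesssim\sqrt R$. ∎

## Appendix C: Proof of Theorem 3.1

Set
$$M_1=L^{d+2},\qquad M_2=L^{m_2},\qquad\kappa=M_2^{-2},\qquad r_0=hL^{-m_3},\qquad s_1=(nL^A)^{1/d}.$$
The exponents $m_2,m_3,A$ are chosen in this order, each sufficiently large in terms of $d$ and its predecessors. The condition $\varepsilon\le L^{-A}$ means $s\ge s_1$.

A triple $\{i,j,k\}$ with $y_i=y_j\ne y_k$ has *minority point* $k$. Call it *active at $s$* if $x_i$ and $x_j$ lie within $M_2/s$ of $x_k$, and $\tau(x_i,x_j,x_k)>s$ when side lengths are measured in $|\cdot|_{x_k}$. Let $T(s)$ be the number of active triples. It is nonincreasing in $s$.

**Proposition C.1.** *For $s\in[s_1,n^4]$ there is a random set $\mathcal E(s)$ of indices with $\mathbf E[|\mathcal E(s)|;\mathcal G]=o(n\varepsilon^2)$, uniformly in $s$, such that the following holds on $\mathcal G$ for each $k\notin\mathcal E(s)$. If $k$ is the minority point of a triple active at $s$, it is strictly misclassified throughout $[s_1,s]$. Otherwise it is correctly classified throughout $[s,2s]$.*

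*Proof.* Say that $k$ has type 3 if at least two other points lie within $M_2/s$ of $x_k$. Otherwise, say that it has type 2 if $r_k\le M_1/s$, and type 1 if $r_k>M_1/s$. Minority points of active triples have type 3.

*Type 1.* Lemma B.2 with $I=\{k\}$ gives $|u_k|\lesssim\sqrt{L/M_1}=o(1)$ on $[s,2s]$.

*Type 2.* Let $j$ be the nearest neighbour of $k$, and use the notation of Lemma B.4. Then $s\delta\le M_1$ and $R\ge M_2$. By (B.3) and (B.7), for $s'\in[s,2s]$,
$$|u_k(s')|\le e^{-sD(x_k,x_j)/2}+C\Big(s\delta\sqrt{L/R}+\sqrt L\,|E(s)e_I|+\sqrt h/R\Big).$$
We have $1-e^{-sD/2}\gtrsim s\delta/M_1$. Apply Lemma B.4, and note that $s\delta\sqrt{L/R}$ and $L^{3/2}\delta/r$ are both $o(s\delta/M_1)$. Thus $|u_k(s')|\ge1$ forces
$$s\delta\le CM_1L^{3/2}\,\frac{Z(x_k)}{s\,r(x_k)},\qquad Z=M_2^{-1/2}\,\Gamma(s,\cdot)^2+\Lambda(s/2,\cdot)+\sqrt h .\tag{C.1}$$
Put all type 2 points satisfying (C.1) in $\mathcal E(s)$.

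The functions $Z$ and $r$ in (C.1) depend only on the other $n-2$ points. We may therefore integrate first over $x_j$ and then over $x_k$. The expected number of these exceptions on $\mathcal G$ is at most
$$Cn^2s^{-2d}M_1^dL^{3d/2}\;\mathbf E\Big[\int_{r(x)\ge1/s}Z(x)^d\,r(x)^{-d}\,dx;\ \text{regular}\Big].$$
Only $O(L)$ sample points are nearest to some point of a given cell $Q$. Each contributes $O(L)$ to the integral of $r^{-d}$ over $Q\cap\{r\ge1/s\}$. By Lemma B.3, the last display is
$$\lesssim n\varepsilon^2M_1^dL^C\,\mathbf M[Z^d]\lesssim n\varepsilon^2M_1^dL^C\big(M_2^{-d/2}+\varepsilon^{1/2}+n^{-1/2}\big).$$
The exponent $C$ does not depend on $m_2$ or $A$, so this is $o(n\varepsilon^2)$.

*Type 3.* Put $k$ in $\mathcal E(s)$ if at least three other points lie within $r_0$ of $x_k$. The expected number of such type 3 points is
$$O\big(n(\varepsilon M_2^d)^2\,nr_0^d\big)=o(n\varepsilon^2).$$
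Otherwise $k$ belongs to a triple $I$ with $\delta\le2M_2/s$ and $r\ge r_0$. By Lemma B.2, for $s'\in[s_1,2s]$ the residuals on $I$ differ from $e^{-s'G_I}P_Iy$ by
$$O\big(M_2\sqrt{L/(s_1r_0)}\big)=o(\kappa).$$

If the three labels agree, then $P_Iy=0$ and $k$ is correctly classified. If they do not, use (2.1) to replace the $D(x_i,x_j)$ in (B.3) by distances in the norm at the minority point. This changes the exponential by $O(s\delta^2)=o(\kappa)$, and the quadratic form becomes $\sum\gamma_iv_i^2$. Up to a common sign, the residuals at time $s'$ are therefore within $\kappa$ of $U(s'/s)$. Here $U$ solves (2.2) for the triangle magnified by the factor $s$.

Call the magnified triangle *decided* if one of the following holds:

- $\sup_{s'\ge1}|U(s')|_\infty<1-\kappa$;
- $\sup_{s'\le1}U_3(s')<-1-\kappa$ and $\sup_{s'\ge0}\max(|U_1(s')|,|U_2(s')|)<1-\kappa$.

In either case the conclusion of the proposition holds for $k$. Put $k$ in $\mathcal E(s)$ if its triangle is undecided.

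It remains to show that undecided triangles of diameter $O(M_2)$ occupy volume $o(1)$. By Proposition 2.2 $i)$, each triangle with $\tau\ne1$ is decided for small $\kappa$. The set $\{\tau=1\}$ is null by homogeneity. So for fixed $\Delta_1\ge\Delta_0$, the undecided triangles of diameter at most $\Delta_1$ have volume $o(1)$. By Proposition 2.2 $ii)$, the others have volume $O((\kappa M_2)^d+e^{-c\Delta_1})$. Let $n\to\infty$ and then $\Delta_1\to\infty$. The expected number of these exceptions is at most $Cn\varepsilon^2$ times this volume. ∎

**Proof of Theorem 3.1 $ii)$ and $iii)$.** For three inputs near $x$, the probability that $y_i=y_j\ne y_k$ tends to $(1-f_\star(x)^2)/4$. Rescale the two displacements from $x_k$ and use dominated convergence, which applies because $V_d<\infty$. This gives
$$\mathbf ET(s)\sim\frac{n^3}2\,s^{-2d}\,V_d\int_{\mathcal X}\frac{1-f_\star^2}4\,\frac{p^3}{J^2}\,dx=b\,n\varepsilon^2 .$$
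The expected number of pairs of distinct active triples that share a point is $O(n(\varepsilon M_2^d)^3)=o(n\varepsilon^2)$. With Proposition C.1, it follows that
$$n\,\mathrm{Err}(ns)=T(s)+o_{\mathbf P}(n\varepsilon^2).$$

Disjoint triples are independent, so $\operatorname{Var}T(s)\lesssim n\varepsilon^2$. This proves $ii)$. The Chen–Stein bound [2, Theorem 1] controls the total variation distance between $T(s)$ and the Poisson law of the same mean. The bound is a constant times the sum of $(\mathbf ET(s))^2/n$ and the expected number of overlapping pairs. Both tend to zero when $n\varepsilon^2\to\nu$, which proves $iii)$. ∎

**Proof of Theorem 3.1 $i)$.** We sum $u_k(s)^2$ by type on $\mathcal G$. By Lemma B.1 $i)$, type 1 contributes at most
$$\frac s{M_1}\sum_kr_ku_k^2\lesssim\frac{Ls}{M_1}\langle u(s),Gu(s)\rangle\lesssim\frac L{M_1}|u(s/2)|^2 .$$
Given the design, the mean of $|u(s/2)|^2$ is $O(\operatorname{tr}E(s)+1/s)$. By (B.5), this contribution is $o_{\mathbf P}(n\varepsilon)$.

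By (B.4) and (B.1), every residual is $O(\sqrt L)$. So type 3 contributes $O_{\mathbf P}(Ln\varepsilon^2M_2^{2d})=o_{\mathbf P}(n\varepsilon)$.

There are $O_{\mathbf P}(n\varepsilon M_1^d)$ points of type 2. For such a point $k$ with neighbour $j$, Lemma B.2 gives
$$u_k(s)=y_k\mathbf 1\{y_k\ne y_j\}\,e^{-sD(x_k,x_j)/2}+O\big(M_1\sqrt{L/M_2}\big).\tag{C.2}$$
Consequently,
$$|u(s)|^2=\sum_{k\ne j}\mathbf 1\{y_k\ne y_j,\ |x_k-x_j|\le M_1/s\}\,e^{-sD(x_k,x_j)}+o_{\mathbf P}(n\varepsilon),$$
since the terms of this sum with $k$ of type 3 have total mean $O(n\varepsilon^2M_2^{2d})$.

The sum has variance $O(n\varepsilon)$. Two labels near $x$ differ with probability tending to $(1-f_\star(x)^2)/2$, and $\int e^{-|v|_x}dv=d!\,\omega_d/J(x)$. So the mean of the sum is asymptotic to $2an\varepsilon$. Divide by $2n$. ∎

## Appendix D: Proof of Section 4

We first exclude an accidental moment of perfect accuracy early in training.

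**Proposition D.1.** *With probability tending to one, $\min_iy_if_t(x_i)/t<0$ for all $t\in[0,ns_1]$, where the value at $t=0$ is defined by continuity.*

*Proof.* We work on $\mathcal G$ and treat two ranges of $t$.

*Step 1: $t\le n^{1/5}$.* Put $F=f_t/\min(s,1/n)$, with $F=S^*y$ at $t=0$, and let $Y=\langle y,Gy\rangle^{1/2}$. Then $SF=g(G)y$, where $c\lambda\le g(\lambda)\le n^{1/5}\lambda$ on the spectrum of $G$. In particular $\|F\|\le n^{1/5}Y$. By Markov's inequality we may assume $\|S^*\xi\|^2\le nL$.

Suppose $y_iF(x_i)\ge0$ for all $i$. Then
$$|SF|_1=\langle y,SF\rangle\le\langle\xi,SF\rangle+\max|f_\star|\,|SF|_1,$$
and hence
$$Y^2\lesssim|SF|_1\lesssim\sqrt{nL}\;n^{1/5}Y .$$
It follows that $|SF|_1\lesssim Ln^{7/5}$.

Since $1\in\mathcal H$, the top eigenvalue of $G$ has order $n$. Its unit eigenvector therefore satisfies $|v_1|_\infty\lesssim n^{-1/2}$, and
$$n|\langle v_1,y\rangle|\lesssim|\langle v_1,SF\rangle|\lesssim Ln^{9/10}.$$
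The event $|\langle v_1,y\rangle|\lesssim Ln^{-1/10}$ does not involve $t$. Its probability tends to zero by the Berry–Esseen theorem, applied given the design.

*Step 2: preliminary bounds for $n^{1/5}\le t\le ns_1$.* Put
$$W=\mathrm{Id}-E(s),\qquad\ell=\max(t^{-1/(d+1)},h),\qquad\theta=(n\ell^d)^{-1}.$$
Compare $F(x_i)$ with the average of $F$ over the sample points within distance $O(\ell)$. By (2.1) and regularity, every $F\in\mathcal H$ satisfies
$$F(x_i)^2\lesssim\ell\|F\|^2+\theta|SF|^2\le\ell\big(\|F\|^2+s|SF|^2\big).$$
Apply this to $F=e^{-sS^*S}\phi$ with $\phi\in\mathcal H$, and to $F=S^*G^{-1}Ww$ with $w\in\mathbb R^n$. We obtain
$$|(E(s)S\phi)_i|\lesssim\sqrt\ell\,\|\phi\|,\qquad|We_i|^2\lesssim s\ell .\tag{D.1}$$
For $\phi=\varphi_{x_i,C_0\ell}$ with a large constant $C_0$, the first bound gives $\langle We_i,S\phi\rangle\ge1/2$. Since $|S\phi|^2\lesssim1/\theta$,
$$|We_i|^2\gtrsim\theta.\tag{D.2}$$

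Suppose $f_\star\not\equiv0$ and $s\ell\le L^{-2}$. Then (D.1) and (B.4) give $\max_i|f_t(x_i)-f_\star(x_i)|=o(1)$. With probability tending to one, some sample has $y_if_\star(x_i)\le-\frac12\max|f_\star|$, and it is strictly misclassified at all these times. We may thus assume that $f_\star\equiv0$ or $s\ell>L^{-2}$. In the second case $\theta\gtrsim L^{-2}$.

*Step 3: many small triples.* Divide $\mathcal X$ into cubes of side $\delta_0\asymp hL^{-m_4}$. For a large enough $m_4=m_4(d,A)$, we have $s\delta_0\le\theta L^{-2}$ throughout the range of Step 2. Let $\mathcal J$ consist of the triples formed by the cubes with exactly three points. By the bounded differences inequality, $|\mathcal J|\ge nL^{-C}$ with probability tending to one. Likewise, the subfamily $\mathcal J'$ of triples with nonconstant labels satisfies $|\mathcal J'|\gtrsim|\mathcal J|$.

For $I\in\mathcal J$ and a unit vector $v$ in the range of $P_I$,
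$$|Wv|^2\le s\langle v,Gv\rangle\lesssim s\delta_0,\qquad\langle Wv,Sf_\star\rangle^2\lesssim\delta_0\|f_\star\|^2 .$$
Thus (B.4) gives $|P_IWy|^2=o(\theta)$, and (D.2) gives $|We_I|^2\gtrsim\theta$.

If no point is strictly misclassified, the fitted values $Wy$ on each $I\in\mathcal J'$ have $0$ in their convex hull. Then $|\langle e_I,Wy\rangle|\lesssim|P_IWy|$, so
$$\Phi^2:=\sum_{I\in\mathcal J'}\langle We_I,y\rangle^2=o(|\mathcal J|\theta).\tag{D.3}$$

We show that (D.3) is unlikely. Condition on the design and on the products $y_iy_j$ within each triple of $\mathcal J$. Then $y=\sum_B\eta_B\pi_B$, where the blocks $B$ are these triples and the remaining singletons. The patterns $\pi_B\in\{\pm1\}^B$ are fixed, and the $\eta_B$ are independent signs with variances bounded below.

Each block has odd size, so $|\langle e_B,\pi_B\rangle|\ge1/\sqrt3$. With $P=\sum_{I\in\mathcal J}P_I$, every vector $w$ therefore satisfies
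$$\sum_B\langle w,\pi_B\rangle^2\ge c|w|^2-C|Pw|^2.$$
Apply this to $w=We_I$ and sum over $I\in\mathcal J'$. Since $\sum_I|PWe_I|^2\le\|WP\|_{\rm F}^2\lesssim|\mathcal J|s\delta_0$, the conditional mean of $\Phi^2$ is $\gtrsim|\mathcal J|\theta\ge n^{c}$.

Now $\Phi$ is a convex $\sqrt3$-Lipschitz function of the signs. By Talagrand's inequality [6], such a function has sub-Gaussian deviations with an absolute constant. Hence $\Phi^2\gtrsim|\mathcal J|\theta$ outside an event of probability $O(\exp(-n^{c'}))$. A grid of polynomially many times makes this uniform in $t$, which excludes (D.3). ∎

**Proof of Theorem 4.1.** $i)$ Take $s=\zeta n^{3/(2d)}$, so that $n\varepsilon^2=\zeta^{-2d}$. By Proposition C.1, the expected total size on $\mathcal G$ of the sets $\mathcal E(2^js)$, over $j\geq0$ with $2^js\le n^4$, is $o(1)\sum_j4^{-dj}$. So all these sets are empty with probability tending to one.

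If $T(s)\ge1$, Propositions C.1 and D.1 give a strictly misclassified point at every $t\in(0,ns]$. If $T(s)=0$, then $T(2^js)=0$ for all $j$. Proposition C.1 and the remark after (B.5) then show that all points are correctly classified at every $t\ge ns$.

Finally, $\mathbf P(T(s)=0)\to\exp(-b\zeta^{-2d})$ by Appendix C. The limit is a continuous distribution function on $(0,\infty)$, so it is the limit law of both rescaled times. Applying the dichotomy on a fine finite grid of values of $\zeta$ gives $t_{\rm last}/t_{\rm label}\to1$.

$ii)$ By Theorem 3.1 $i)$, $\sqrt n\,\mathcal L(\zeta n^{1+3/(2d)})\to a\zeta^{-d}$ in probability. The loss is monotone, so the convergence is locally uniform in $\zeta$. Combine this with $i)$.

$iii)$ The flow is linear in $y=\xi+Sf_\star$. Let $s_2=n^{5/(4d)}$, so that $t_{\rm label}\ge ns_2$ with probability tending to one.

The part of $f_\infty-f_{ns}$ due to $f_\star$ is $F=S^*G^{-1}E(s)Sf_\star$. It satisfies $\|F\|\lesssim1$ and $|SF|^2\lesssim1/s$. By Lemma B.1 $ii)$, it tends to zero uniformly for $s\ge s_2$.

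The part of $f_{ns}(x)$ due to $\xi$ has $s$-derivative $\langle E(s)Sk_x,\xi\rangle$. By Lemma B.3, the expected $L^2$ length of its path over $[s_2,n^4]$, on $\mathcal G$, is at most
$$C\int_{s_2}^{n^4}\mathbf M[\Lambda(s,\cdot)^2]^{1/2}\,\frac{ds}s\lesssim L^Cn^{-1/16}.$$
Times $s\ge n^4$ are covered by the remark after (B.5). ∎

**Proof of Corollary 4.2.** Fix the data, and let $f^m_t$ be the network. The two convergence results of [13] and the flow equation show that $f^m_t(X)$ and its time derivative converge uniformly in $t$. Hence
$$\sup_{t>0}\frac{|f^m_t(X)-f_t(X)|}{\min(t,1)}\to0\quad\text{in probability as }m\to\infty .$$

The sign conclusions of Propositions C.1 and D.1 are strict. By compactness, and because $f_t(X)\to y$, the two alternatives in the proof of Theorem 4.1 $i)$ survive any sufficiently small perturbation in this norm. The same holds for the signs of all nonexceptional points at a given time. The statements about the loss and the $L^2$ distance follow from uniform convergence of $f^m_t$.

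For each $n$, the permitted perturbation is a positive random variable. We can therefore choose $m_0(n)$ so that it is exceeded with probability at most $1/n$. ∎
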